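# Blossom Inequalities Do Not Give Compact Formulations for Graphic Matroid Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

The *matroid parity* (MP) polytope of a gammoid is known to be a projection of a perfect matching polytope. We ask whether small matching polytopes also suffice for the other matroids on which weighted MP is tractable. A *blossom formulation* is an exact extended formulation consisting of the odd-cut inequalities $z(\delta(W))\ge 1$ of an arbitrary auxiliary graph, together with arbitrary linear side constraints. We show that: (i) there are MP polytopes of planar graphic matroids, with rank $3n$ and $O(n^2)$ lines, for which every blossom formulation has either a graph of size $2^{\Omega(\sqrt n)}$ or $2^{\Omega(n)}$ side inequalities; (ii) the second bound is tight up to the constant in the exponent; (iii) for a fixed binary matroid $M$, the MP polytopes of direct sums of copies of $M$, with a line for every pair of elements, have blossom formulations of polynomial size if and only if $M$ is a gammoid.

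## 1 Introduction

Many tractable problems involving parity, such as $b$-matching and the postman problem, reduce to matching, and their polyhedra can be derived from Edmonds' matching polytope [4, 13]. Linear matroid parity is also tractable, by the work of Lovász [10] and, with weights, of Iwata and Kobayashi [7]. Their algorithms, however, are not reductions to matching. For *gammoids*, a reduction was given by Tong, Lawler and Vazirani [15]. Kaparis, Letchford and Mourtos [8] deduced that the corresponding polytopes are projections of perfect matching polytopes. We show that this has no polynomial-size extension to graphic matroids, even if linear side constraints are allowed.

We begin with the definitions. An instance of the *matroid parity* (MP) problem is a matroid whose ground set is partitioned into pairs, called *lines*. A set of lines is feasible if its union is independent, and the *MP polytope* is the convex hull of the incidence vectors of the feasible sets.

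Each matroid $M$ gives an instance with one line for every pair $\{i,j\}$ of its elements, consisting of new parallel copies of $i$ and $j$. A set of lines is then feasible exactly when the pairs are disjoint and their union is independent in $M$. We write $\mathscr P(M)$ for this MP polytope, and $nM$ for the direct sum of $n$ copies of $M$. Our main example is

$$\mathscr P_n=\mathscr P\big(nM(K_4)\big).$$

It has $\binom{6n}{2}$ lines. Its matroid has rank $3n$ and is the cycle matroid of a planar multigraph.

Let $G=(V,E)$ be a graph and let $T\subseteq V$. A set $W\subseteq V$ is *$T$-odd* if $|W\cap T|$ is odd, and $\delta(W)$ denotes the set of edges with exactly one end in $W$. A *blossom formulation* of a polytope expresses it as an affine image of a polyhedron

$$\big\{(z,\zeta)\in K:\ z\ge 0,\ \ z(\delta(W))\ge 1\ \text{ for all $T$-odd } W\big\}. \tag{1}$$

Here $z\in\mathbb R^E$, the vector $\zeta$ consists of further real variables, and $K$ is defined by $s$ linear *side inequalities* and any number of linear equations. The coefficients are arbitrary real numbers. We call $g=|V|+|E|$ the *graph size* and $g+s$ the *size*.

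With an empty graph, this is an ordinary extended formulation. With degree equations and $T=\{v: b_v\text{ odd}\}$, it gives a perfect $b$-matching polytope. Capacitated and non-perfect $b$-matchings are covered by the standard reductions of linear size [13], and several graphs can be used at once by taking their disjoint union.

We prove the following.

(i) For some constant $c>0$ and all large $n$, every blossom formulation of $\mathscr P_n$ has $g\ge 2^{c\sqrt n}$ or $s\ge 2^{cn}$ (Theorem 1).

(ii) $\mathscr P_n$ has an ordinary extended formulation with $2^{O(n)}$ inequalities (Proposition 1). So the blossom inequalities of a polynomial-size graph can improve at most the constant in the exponent.

(iii) For a fixed binary matroid $M$, the polytopes $\mathscr P(nM)$ have blossom formulations of polynomial size if and only if $M$ is a gammoid (Corollary 1).

Rothvoss [12] proved that compact linear programs cannot express matching. By (i), compact linear programs together with matching cannot express graphic matroid parity.

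Section 2 reviews earlier work and two tools. Section 3 introduces a family of valid inequalities and expresses their slacks through cuts of $G$. Sections 4 and 5 use averaging to pass to a sub-instance of constant size. Section 6 shows that a small formulation would force inconsistent parities on that sub-instance. The three results are derived in Section 7.

## 2 Background

### 2.1 Earlier lower bounds

Lower bounds on extended formulations rest on Yannakakis' factorisation of the slack matrix [18]. Fiorini *et al.* [6] obtained superpolynomial bounds for $\mathcal{NP}$-hard problems from the zero pattern of that matrix. Rothvoss' theorem needs the values of the entries as well. Information-theoretic versions of his argument were given by Braun and Pokutta [3] and by Sinha [14].

Closest to our model is the work of Avis and Tiwary [1]. They allow a separable family of inequalities in the *original* variables at no cost. With the blossom inequalities as that family, they prove lower bounds for $\mathcal{NP}$-hard variants of matching. There are also results excluding *local* reductions: Kazda, Kolmogorov and Rolínek [9] give an even delta-matroid that no matching gadget realises. In (1), the graph need not be built from gadgets or bear any relation to the instance. We know of no earlier superpolynomial bound in this model for polytopes over which one can optimise in polynomial time.

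Several of our steps adapt known ideas. The random blocks of Section 4, and the count of intersecting triples in Lemma 5, come from [12]. The use of Hellinger distance follows [2]. The second half of the proof of Lemma 3 extends the fact that the odd cuts tight at one matching or $T$-join have a compact description [16, 17].

### 2.2 $T$-joins

A *$T$-join* is a set $J\subseteq E$ whose nodes of odd degree are exactly those in $T$. For every $T$-join $J$ and every $W\subseteq V$,

$$|T\cap W|\equiv|J\cap\delta(W)|\pmod 2. \tag{2}$$

Edmonds and Johnson [5] proved that a vector $z\ge0$ satisfies the cut inequalities in (1) if and only if it dominates a convex combination of incidence vectors of $T$-joins.

An *arc* is an edge of $G$ with a direction. It *leaves* $W$ if its tail is in $W$ and its head is not. We say that $J$ contains an arc if it contains the underlying edge.

### 2.3 An entropy inequality

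Logarithms are to base 2.

**Lemma 1** *Let $\xi=(\xi_0,\dots,\xi_m)$ be independent fair bits, and let $\varphi_1,\dots,\varphi_q$ be non-negative functions of $\xi$ whose sum is at most $\mu>0$ everywhere. Then*

$$\sum_{i=0}^m\sum_{j=1}^q\Big(\sqrt{\mathbb E[\varphi_j\mid\xi_i=0]}-\sqrt{\mathbb E[\varphi_j\mid\xi_i=1]}\Big)^2\le 2\mu\log(q+1).$$

**Proof.** Given $\xi$, let $\Pi$ equal $j$ with probability $\varphi_j(\xi)/\mu$, and $0$ with the remaining probability. Since the bits are independent, the mutual informations satisfy $\sum_i I(\xi_i;\Pi)\le I(\xi;\Pi)\le\log(q+1)$. If $P_0,P_1$ are the distributions of $\Pi$ given $\xi_i=0,1$, then $I(\xi_i;\Pi)\ge\frac12\sum_j(\sqrt{P_0(j)}-\sqrt{P_1(j)})^2$ by [2, Lemma 6.2]. □

## 3 Parity inequalities and their slacks

In Sections 3–6, every matroid has even rank and is a direct sum of copies of $M(K_4)$, called *gadgets*, and of coloops, called *free elements*. Let $\Omega$ be the ground set. A *pairing* is a partition of a base into pairs. The *pairing polytope* is the convex hull of the incidence vectors of the pairings.

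If $|\Omega|\le n$, the matroid is a restriction of $nM(K_4)$, and its pairing polytope is a face of $\mathscr P_n$. To obtain this face, fix to zero all lines not within $\Omega$, and require the number of lines to be half the rank. Since equations are free, a blossom formulation of $\mathscr P_n$ gives one of the pairing polytope with the same $g$ and $s$.

**Definition 1** *A 'test' is a set $U\subseteq\Omega$ that meets each gadget in the empty set, a triangle, or a star (the three edges at a vertex). It is 'odd' if its number of free elements plus its number of stars is odd, and 'even' otherwise. For a pairing $x$ of a base $S$, the 'defect' is*

$$d(U,x)=\big|\{\ell\in x:|\ell\cap U|=1\}\big|+\sum_{\text{triangles }Y\text{ of }U}\big(2-|S\cap Y|\big)+\sum_{\text{stars }Y\text{ of }U}\big(|S\cap Y|-1\big).$$

**Lemma 2** *(a) The defect is an affine function of the incidence vector of $x$. It is a non-negative integer with the same parity as $U$. In particular, $d(U,x)\ge1$ is valid for the pairing polytope when $U$ is odd.*

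*(b) If $U$ is even, then $d(U,x)=0$ for some pairing $x$.*

**Proof.** Each summand is affine. Each is also non-negative, since a spanning tree of $K_4$ has at most two edges of a triangle and at least one edge of a star. The first summand has the parity of $|S\cap U|$, which gives (a).

For (b), choose $S$ so that both sums vanish. Then $S\cap U$ and $S\setminus U$ have even size, and we split each of them into pairs. □

The next example is the only place where the particular structure of $M(K_4)$ matters.

**Example 1** Take one gadget, with edges $12,13,14,23,24,34$. Add free elements $u',v',w_1,w_2,w_3$ and $u_i,v_i$ for $0\le i\le3$, and write $\ell_i=\{u_i,v_i\}$. Table 1 defines four odd tests $A,B,C,D$. The tests $A$ and $B$ contain the triangles avoiding vertices 1 and 2, respectively. The tests $C$ and $D$ contain the stars at 3 and 4.

| Elements | Tests containing them | Elements | Tests containing them |
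|---|---|---|---|
| $u_0,\ u',\ 34$ | $A,B,C,D$ | $w_1,\ 24$ | $A,D$ |
| $v_0,\ v',\ v_2,\ 12$ | none | $u_3$ | $A,C,D$ |
| $u_1,\ w_2$ | $A,B,C$ | $v_3$ | $A$ |
| $v_1,\ 13$ | $B,C$ | $23$ | $A,C$ |
| $u_2,\ w_3$ | $B$ | $14$ | $B,D$ |

Table 1: The four tests of Example 1.

Consider the pairings

$$\begin{aligned}
x^1&:\ \ell_0,\ \{u',34\},\ \{v',v_2\},\ \{u_1,w_2\},\ \{v_1,u_2\},\ \{w_3,13\},\ \{v_3,23\},\ \{u_3,w_1\};\\
x^2&:\ \{u_0,u'\},\ \{v_0,v'\},\ \ell_1,\ \ell_2,\ \ell_3,\ \{w_1,24\},\ \{w_2,34\},\ \{w_3,14\};\\
x^3&:\ \{u_0,u'\},\ \{v_0,v'\},\ \ell_3,\ \{u_1,w_2\},\ \{v_1,13\},\ \{u_2,w_3\},\ \{v_2,12\},\ \{w_1,24\}.
\end{aligned}$$

The table shows the following.

- With $x^1$, each of $A,B,D$ has defect 1, caused by $\ell_0$.
- With $x^2$, the tests $A,B,C$ have defect 1, caused by $\ell_1,\ell_2,\ell_3$ respectively.
- With $x^3$, all four tests have defect 1. It is caused by the gadget for $A$ and $B$, and by $\ell_3$ for $C$ and $D$.

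We now factorise the slacks. The bound on the total weight of the odd cuts is essential, because our error terms will be proportional to it.

**Lemma 3** *Suppose that the pairing polytope has a blossom formulation with parameters $g$ and $s$, and let $\alpha$ be a positive integer. Then there are probability distributions $p_x$ on $T$-joins, weights $\lambda_U(W)\ge0$ on $T$-odd sets, and non-negative functions $a_\tau,b_\tau$ ($\tau\in\Gamma$), such that for all odd tests $U$ and pairings $x$,*

$$d(U,x)-1=\sum_{\tau\in\Gamma}a_\tau(U)b_\tau(x)+\sum_{W,J}\lambda_U(W)\,p_x(J)\big(|J\cap\delta(W)|-1\big). \tag{3}$$

*Moreover, $|\Gamma|\le s+2(2g+1)^{\alpha+2}$ and $\sum_W\lambda_U(W)\le\Lambda:=|\Omega|/\alpha$.*

**Proof.** For each $x$, fix a point $(z^x,\zeta^x)$ of (1) that is mapped to $x$. By Farkas' lemma, $d(U,\cdot)-1$ agrees on (1) with a non-negative combination of the constant 1, the slacks of the side inequalities, the variables $z_e$, and the slacks $z(\delta(W))-1$. Let $\lambda_U(W)$ be the multipliers of the last group.

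By the theorems of Edmonds–Johnson and Carathéodory, $z^x$ is the mean of a distribution $p_x$ on at most $g+1$ $T$-joins, plus a non-negative remainder. The remainder contributes one product $a_\tau b_\tau$ per edge. This gives (3) with at most $s+2g+1$ products.

It remains to reduce the weights. Fix a pairing $x_0$. Call $W$ *short* if $|J_0\cap\delta(W)|\le\alpha$ for some $J_0$ in the support of $p_{x_0}$. Since $d(U,x_0)\le|\Omega|$, identity (3) at $x_0$ shows that the sets which are not short have total weight at most $|\Omega|/\alpha$. We will move all short sets into the first sum.

For each short $W$, choose such a $J_0$. The *class* of $W$ consists of $J_0$ and the set of arcs of $J_0$ that leave $W$. There are at most $(g+1)(2g+1)^\alpha$ classes.

Given a class and a $T$-join $J$, the multigraph $J+J_0$ has all degrees even. Fix an Eulerian orientation of it. Let $j$ be the number of oriented edges of $J_0$ entering $W$ minus the number leaving $W$. This number is odd, and it is the same for all $W$ in the class. Reversing the orientation if necessary, we have $j\ge1$. Since the orientation is Eulerian,

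$$|J\cap\delta(W)|-1=(j-1)+2\,\big|\{\text{oriented edges of }J\text{ entering }W\}\big|.$$

Within the class, the right-hand side is a sum of at most $2g+1$ products of a non-negative function of $W$ and a non-negative function of $J$. There is one product for $j-1$ and one for each arc. Summing against $\lambda_U$ and $p_x$ gives at most $2g+1$ new members of $\Gamma$ per class. □

## 4 Reduction to a core of constant size

Put $k=301$. The *core* $\Omega_0$ is the ground set of Example 1 together with further free elements $u_i,v_i$ for $4\le i\le k$. Again we write $\ell_i=\{u_i,v_i\}$.

A *state* $(U,x,x')$ consists of a test and two pairings. Its *defects* are $d(U,x)$ and $d(U,x')$, and it is *quiet* if both are zero. A *switch* consists of a set $R$ of free elements of the core, with $|R|$ even, and two quiet states on $\Omega_0\setminus R$ that differ in exactly one of their three entries. The number of switches is an absolute constant.

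Given a positive integer $m$, let $\Omega$ be the disjoint union of the core and, for each switch, $m$ copies of its set $\Omega_0\setminus R$. These copies are called *blocks*. Thus $|\Omega|=O(m)$; all implied constants are absolute. Fix a blossom formulation of the pairing polytope of $\Omega$, and apply Lemma 3 with $\alpha=\lceil\sqrt m\rceil$. Define

$$\varepsilon=\frac{\log(g+2)}{\sqrt m}+\frac{\log(s+2)}{m}.$$

Then $\Lambda=O(\sqrt m)$ and $\log(|\Gamma|+1)=O(\varepsilon m)$. Our aim is to bound $\varepsilon$ below by a positive constant.

Let $\theta$ be a uniformly random automorphism of the matroid on $\Omega$. It preserves tests, pairings and defects. From now on, $\mathbb E$ denotes expectation over $\theta$.

For fixed $\theta$, we turn a state on the core into a random state on $\Omega$. Each block draws an independent fair bit, which selects one of the two states of its switch. We take the entrywise union of these states with the state on the core, and then apply $\theta$. This does not change the defects. For a function $\varphi$ of states on $\Omega$, let $\bar\varphi$ be the function of states on the core obtained by averaging over the bits.

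Each bit affects only one entry, so the three entries of the extended state are independent. When $U$ and $x$ belong to the core, we use the following notation:

- $\lambda_U$ and $a_\tau(U)$ are the averages over the extension of $U$;
- $p_x$ and $b_\tau(x)$ are the averages when $x$ is extended as the second entry;
- $p'_x$ and $b'_\tau(x)$ are the averages when $x$ is extended as the third entry.

These all depend on $\theta$. By independence, (3) holds on the core, both with $(p,b)$ and with $(p',b')$.

Say that $W$ *represents* $U$ if $\lambda_U(W)>0$, and that $J$ *represents* $x$ if $p_x(J)+p'_x(J)>0$. All summands in (3) are non-negative, so

$$d(U,x)=1,\ \ W\text{ represents }U,\ \ J\text{ represents }x\quad\Longrightarrow\quad|J\cap\delta(W)|=1. \tag{4}$$

**Definition 2** *Fix a set $R$ of free elements of the core, with $|R|$ even, and a state on $R$ whose test is odd. The associated 'cluster' consists of the unions of this state with all quiet states on $\Omega_0\setminus R$. For $\varphi\ge0$, put*

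$$\Delta(\varphi)=\Big(\sqrt{\max\bar\varphi}-\sqrt{\min\bar\varphi}\Big)^2,$$

*where the maximum and minimum are taken over the cluster.*

All members of a cluster have the same two defects.

**Lemma 4** *Fix a cluster. Let $\varphi_1,\dots,\varphi_q\ge0$ be functions, not depending on $\theta$, whose sum is at most $\mu$ on every state on $\Omega$ that has the defects of the cluster. Then*

$$\mathbb E\sum_j\Delta(\varphi_j)=O\big(\mu\log(q+1)/m\big).$$

**Proof.** Fix a switch with the given set $R$, and let $\sigma_0,\sigma_1$ be the two corresponding members of the cluster. Regard $\Omega_0\setminus R$ as block number 0 of this switch, with a fair bit $\xi_0$ of its own. Let $\xi_1,\dots,\xi_m$ be the bits of its other blocks. For fixed $\theta$, average each $\varphi_j$ over all remaining bits and apply Lemma 1. The term with $i=0$ is

$$\sum_j\Big(\sqrt{\bar\varphi_j(\sigma_0)}-\sqrt{\bar\varphi_j(\sigma_1)}\Big)^2. \tag{5}$$

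Exchanging blocks $0$ and $i$ is an automorphism. Composing $\theta$ with it turns term $i$ into term $0$ and preserves the distribution of $\theta$. Hence (5) has expectation at most $2\mu\log(q+1)/(m+1)$.

Any two members of the cluster are joined by at most four switches: empty the test outside $R$, change $x$, change $x'$, and insert the new test. By the Cauchy–Schwarz inequality, $\sum_j\Delta(\varphi_j)$ is at most a constant times the sum of (5) over the switches. □

## 5 Stable terms and live arcs

For an arc $f$, let $a_f(U)$ be the $\lambda_U$-weight of the sets that $f$ leaves. Let $b_f(x)$ be the $p_x$-probability that $J$ contains $f$, and define $b'_f$ similarly from $p'$. A *term* is either a member of $\Gamma$ or an arc. Identity (3) becomes

$$\sum_{\text{terms }\tau}a_\tau(U)b_\tau(x)=d(U,x)-1+\sum_W\lambda_U(W). \tag{6}$$

From here on, tests and pairings belong to the core, except when we check the hypothesis of Lemma 4.

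Let $H\subseteq\{0,\dots,k\}$ have size 1 or 3, and put $U_H=\{u_i:i\in H\}$. A pairing *contains* $H$ if it contains $\ell_i$ for all $i\in H$. We call $(U,x)$ an *$H$-pair* if $x$ contains $H$, $U\cap\ell_i=\{u_i\}$ for all $i\in H$, and $d(U,x)=|H|$.

**Definition 3** *A term $\tau$ is '$H$-stable' if its values $a_\tau(U)b_\tau(x)$ on $H$-pairs are all positive and within a factor 2 of one another. An arc is an 'anchor' if it is $\{0\}$-stable with $b'$ in place of $b$.*

Note that $(U_H,x)$ is an $H$-pair whenever $x$ contains $H$. Thus an $H$-stable term satisfies

$$0<b_\tau(x)\le2\,b_\tau(\tilde x)\qquad\text{for all }x,\tilde x\text{ containing }H. \tag{7}$$

Anchors satisfy (7) with $b'$ and $H=\{0\}$.

The $H$-pairs are the first two entries of the members of a cluster with $R=\bigcup_{i\in H}\ell_i$. Let $\Delta_\tau(H)$ be $\Delta(a_\tau b_\tau)$ for this cluster. Apply Lemma 4 to $\Gamma$ with $\mu=2$, and to the arcs with $\mu=\Lambda+2$. This gives

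$$\mathbb E\sum_\tau\Delta_\tau(H)=O(\varepsilon). \tag{8}$$

Since $(1-1/\sqrt2)^{-2}<12$, we also have

$$\tau\text{ is not $H$-stable}\quad\Longrightarrow\quad a_\tau(U)b_\tau(x)\le12\,\Delta_\tau(H)\ \text{ on all $H$-pairs}. \tag{9}$$

Both statements hold equally with $b'$.

For a triple $H$, let $\mathcal S_H$ be the set of terms that are $\{i\}$-stable for no $i\in H$. Members of $\Gamma$ vanish on $\{i\}$-pairs by (3), so $\Gamma\subseteq\mathcal S_H$.

**Lemma 5** *There is a triple $H\subseteq\{1,\dots,k\}$ such that, for every $H$-pair $(U,x)$,*

$$\mathbb E\sum_{\tau\in\mathcal S_H}a_\tau(U)b_\tau(x)\le\tfrac14+O(\varepsilon).$$

**Proof.** In this proof, all index sets lie in $\{1,\dots,k\}$. Put $\rho_\tau=12\sum_H\Delta_\tau(H)$, summing over singletons and triples. By (8), $\mathbb E\sum_\tau\rho_\tau=O(\varepsilon)$. Let $\hat U=\{u_1,\dots,u_k\}$, let $\hat x$ contain $\ell_1,\dots,\ell_k$, and put $\omega_\tau=a_\tau(\hat U)b_\tau(\hat x)$. Fix $\theta$.

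We first claim that

$$\sum_{\tau\text{ not }\{1\}\text{-stable}}\omega_\tau\le k-1+2\sum_\tau\rho_\tau. \tag{10}$$

Let $\check U=\{u_1\}$, and let $\check x$ contain $\ell_1$ and pair $u_2,\dots,u_k$ among themselves. Then $(\check U,\check x)$, $(\hat U,\check x)$ and $(\check U,\hat x)$ are $\{1\}$-pairs, while $d(\hat U,\hat x)=k$. So (6) gives

$$\sum_\tau\big(a_\tau(\hat U)-a_\tau(\check U)\big)\big(b_\tau(\hat x)-b_\tau(\check x)\big)=k-1.$$

If $\tau$ is not $\{1\}$-stable, its summand is at least $\omega_\tau-2\rho_\tau$ by (9). Otherwise, let $\eta_0,\eta_1,\eta_2$ be its values on the three $\{1\}$-pairs, in the order listed. The summand is then $(\eta_1-\eta_0)(\eta_2-\eta_0)/\eta_0$. Its absolute value is at most $(1+\sqrt2)^2\Delta_\tau(\{1\})\le\rho_\tau$. This proves (10).

Call a triple $H$ *critical* for $\tau$ if $\tau$ is $H$-stable and belongs to $\mathcal S_H$. Some pairing forms an $H$-pair with both $U_H$ and $\hat U$. Hence, for critical $H$, the numbers $a_\tau(U_H)$ and $a_\tau(\hat U)$ are within a factor 2 of each other. In particular, every value of $\tau$ on an $H$-pair is at most $2a_\tau(U_H)b_\tau(\hat x)\le4\omega_\tau$.

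Now suppose that $\omega_\tau>4\rho_\tau$ and that $H$ is critical for $\tau$. We claim that $|H\cap H'|\ge2$ whenever $\tau$ is $H'$-stable. If not, write $H=\{i,j,l\}$ with $H\cap H'\subseteq\{i\}$. Choose a pairing $x$ that contains $H'$, $\ell_i$ and $\{u_j,u_l\}$. Then $(U_H,x)$ is an $\{i\}$-pair. By (7) for $H'$,

$$a_\tau(U_H)b_\tau(x)\ge\omega_\tau/4>\rho_\tau.$$

This contradicts (9), because $\tau$ is not $\{i\}$-stable. It follows from the claim that $\tau$ is not $\{1\}$-stable, and that it has at most $1+3(k-3)\le3k$ critical triples.

Finally, average $\sum_{\tau\in\mathcal S_H}\max_{H\text{-pairs}}a_\tau b_\tau$ over all triples $H$. A term for which $H$ is not critical contributes at most $\rho_\tau$. If $H$ is critical and $\omega_\tau\le4\rho_\tau$, it contributes at most $16\rho_\tau$. By (10), the remaining contributions average to at most

$$\frac{4\cdot3k}{\binom k3}\Big(k-1+2\sum_\tau\rho_\tau\Big)=\frac{72}{k-2}+O\Big(\sum_\tau\rho_\tau\Big).$$

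Since $72/299<1/4$, the lemma follows on taking expectations and choosing the best $H$. □

Relabel the pairs so that this triple is $\{1,2,3\}$. A pairing is *standard* if it contains $\ell_1,\ell_2,\ell_3,\{u_0,u'\}$ and $\{v_0,v'\}$. For $i\in\{1,2,3\}$, a test has *type $i$* if it is odd, contains $u_0,u',u_i$, and avoids $v_0,v',v_i$.

**Definition 4** *An arc $f$ is '$(e,i)$-live' if $e$ is an anchor, $f$ is $\{i\}$-stable, and every test of type $i$ is represented by some set that both $e$ and $f$ leave. A set of three arcs is 'persistent' if every standard pairing is represented by some $T$-join containing all three.*

Let $U^*=\{u_0,u',u_1,u_2,u_3\}$, which has all three types. Fix a standard pairing $x^*$, so that $d(U^*,x^*)=3$. Fix also a pairing $x^\circ$ containing $\ell_0$ with $d(U^*,x^\circ)=1$. For an arc $e$ leaving $W$, define

$$\nu(W,J,e)=\lambda_{U^*}(W)\,p_{x^*}(J)\,b'_e(x^\circ),$$

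and let $\nu$ be zero otherwise. By (4), $\sum_e\nu(W,J,e)=\lambda_{U^*}(W)p_{x^*}(J)$.

Given $(W,J,e)$, let $F$ be the set of arcs of $J$ that leave $W$. Let $r$ be the number of arcs in $F$ that are $(e,i)$-live for no $i$. Put $\beta=\sum_{\tau\in\Gamma}a_\tau(U^*)b_\tau(x^*)$. Then (3) reads

$$2=\beta+\sum_{W,J,e}\nu\cdot(|F|-1). \tag{11}$$

**Lemma 6** *(a) $\mathbb E\big[\beta+\sum\nu\cdot r\big]\le\frac14+O(\varepsilon)$.*

*(b) The expected $\nu$-weight of those $(W,J,e)$ for which $|F|=3$ and $F$ is not persistent is $O(\varepsilon)$.*

**Proof.** (a) Let $a_{ef}(U)$ be the $\lambda_U$-weight of the sets that both $e$ and $f$ leave. Then $\sum\nu\cdot r$ is the sum of

$$a_{ef}(U^*)\,b_f(x^*)\,b'_e(x^\circ) \tag{12}$$

over those $(e,f)$ for which $f$ is $(e,i)$-live for no $i$. For a fixed $f$, the sum of (12) over all $e$ is $a_f(U^*)b_f(x^*)$. By Lemma 5, therefore, $\beta$ and the arcs $f\in\mathcal S_{\{1,2,3\}}$ together contribute at most $\frac14+O(\varepsilon)$ in expectation.

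It remains to treat, for each $i$, the pairs $(e,f)$ in which $f$ is $\{i\}$-stable but not $(e,i)$-live. There are two cases.

*Case 1: $e$ is not an anchor.* Choose $x$ containing $\ell_i$ with $d(U^*,x)=1$. We have $b_f(x^*)\le2b_f(x)$ by (7), and $\sum_f a_{ef}(U^*)b_f(x)=a_e(U^*)$ by (4). So the contribution is at most $2\sum_e a_e(U^*)b'_e(x^\circ)$, summed over non-anchors. As $(U^*,x^\circ)$ is a $\{0\}$-pair, (8) and (9) bound its expectation by $O(\varepsilon)$.

*Case 2: $e$ is an anchor, and $a_{ef}(U)=0$ for some $U$ of type $i$.* Use the cluster with $R=\ell_0\cup\ell_i\cup\{u',v'\}$ and state

$$\Big(\{u_0,u',u_i\},\ \ \big\{\ell_i,\{u_0,u'\},\{v_0,v'\}\big\},\ \ \big\{\ell_0,\{u',u_i\},\{v',v_i\}\big\}\Big).$$

Both of its defects are 1. By Lemma 2(b), every test of type $i$ occurs in this cluster.

On $\Omega$, let $\varphi_{ef}(U,x,x')=a_{ef}(U)b_f(x)b_e(x')$. When both defects are 1, these functions sum to $\sum_W\lambda_U(W)\le\Lambda$. Hence $\mathbb E\sum_{e,f}\Delta(\varphi_{ef})=O(\varepsilon)$ by Lemma 4.

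In the present case $\min\bar\varphi_{ef}=0$, so $\bar\varphi_{ef}\le\Delta(\varphi_{ef})$ throughout the cluster. Evaluate this at a member whose test is $U^*$, and apply (7) to $f$ and to $e$. It follows that (12) is at most $4\Delta(\varphi_{ef})$.

(b) For each set $F$ of three arcs, let $\varphi_F(U,x,x')$ be the sum of $\lambda_U(W)p_x(J)$ over those $(W,J)$ for which $F$ is the set of arcs of $J$ leaving $W$. By (3), these functions sum to at most 1 when $d(U,x)=3$. By independence, $\bar\varphi_F$ is given by the same formula on the core.

Use the cluster whose state on $R$ consists of $U^*$ and, twice, the five pairs that define a standard pairing. Every standard pairing occurs in it together with $U^*$. If $F$ is not persistent, then $\min\bar\varphi_F=0$, so the $\nu$-weight of $F$ is at most $\Delta(\varphi_F)$. Now apply Lemma 4. □

## 6 The obstruction in $M(K_4)$

This section involves no probability. Fix $\theta$ and $(W,J,e)$ with $\nu(W,J,e)>0$, and let $F$ and $r$ be as above. For subsets of $V$, write

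$$\langle W_1,\dots,W_q\rangle=|T\cap W_1\cap\dots\cap W_q|\bmod2.$$

By (2), this can be computed from any $T$-join, by counting its edges in $\delta(W_1\cap\dots\cap W_q)$. Each such edge lies in some $\delta(W_j)$. All calculations with brackets are modulo 2.

**Lemma 7** *Let $e$ be an anchor, and let $W_1,\dots,W_q$ represent $U_1,\dots,U_q$. Suppose that $e$ leaves every $W_j$, and that some pairing $x$ containing $\ell_0$ has $d(U_j,x)=1$ for all $j$. Then $\langle W_1,\dots,W_q\rangle=1$.*

**Proof.** By (7), some $T$-join representing $x$ contains $e$. By (4), $e$ is its only edge in each $\delta(W_j)$. Moreover, $e$ leaves the intersection. □

For $\{i,j,l\}=\{1,2,3\}$, define two tests of type $i$:

$$U_i^0=\{u_0,u',u_i\},\qquad U_i^1=U_i^0\cup\ell_j\cup\ell_l.$$

Both have defect 1 with every standard pairing. Any pairing containing

$$\ell_0,\quad\{u',u_i\},\quad\{v',v_j\},\quad\{u_j,u_l\},\quad\{v_i,v_l\} \tag{13}$$

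has defect 1 with each of $U^*$, $U_i^0$ and $U_j^1$. So Lemma 7 applies to any list of sets that represent these three tests and are left by an anchor $e$.

**Lemma 8** *We have $|F|\le3+4r$. If $r=0$ and $|F|>1$, then $F=\{f_1,f_2,f_3\}$, where $f_i$ is $(e,i)$-live.*

**Proof.** If $e$ is not an anchor, then $r=|F|$ and there is nothing to prove. Otherwise, partition the live arcs of $F$ into $F_1,F_2,F_3$, where the arcs in $F_i$ are $(e,i)$-live.

Let $L=F_i\cup F_j$. For each $f\in L$, choose a set $W_f$ that both $e$ and $f$ leave, representing $U_i^0$ if $f\in F_i$ and $U_j^1$ if $f\in F_j$. By (4), $f$ is the only edge of $J$ in $\delta(W_f)$. Let $Z$ be the $L\times F$ matrix over $\mathrm{GF}(2)$ in which $Z_{fh}=1$ exactly when the tail of $h$ lies in $W_f$. In particular, $Z_{ff}=1$.

By (13) and Lemma 7, every bracket formed from $W$ and the sets $W_f$ equals 1. Computing these brackets from $J$ gives three facts.

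- For distinct $f,f'\in L$, we have $Z_{ff'}+Z_{f'f}=\langle W_f,W_{f'}\rangle=1$. So $Z$ defines a tournament on $L$.
- For distinct $f,f',f''\in L$, we have $\langle W_f,W_{f'},W_{f''}\rangle=1$. So one of the three arcs lies inside the sets of both others. Hence the tournament has no directed triangle, and it is transitive.
- For all $f,f'\in L$, possibly equal, $(ZZ^{\mathsf T})_{ff'}=\langle W,W_f,W_{f'}\rangle=1$.

Split the columns as $Z=(Z_1\ Z_2)$, where $Z_1$ has column set $L$. By transitivity, $Z_1$ is unitriangular in a suitable order, so $Z_1Z_1^{\mathsf T}$ has rank $|L|$. It differs from $Z_2Z_2^{\mathsf T}$ by the all-ones matrix. Therefore $|L|\le1+|F\setminus L|$, that is,

$$|F_i|+|F_j|\le1+|F_l|+r.$$

Adding the three inequalities of this form gives $|F|-r\le3+3r$. If $r=0$ and $|F|>1$, then $|F|=3$, since $|F|$ is odd. The displayed inequality then gives $|F_l|\ge1$ for each $l$. □

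**Lemma 9** *If $r=0$ and $|F|=3$, then $F$ is not persistent.*

**Proof.** Suppose that it is, and write $F=\{f_1,f_2,f_3\}$ as in Lemma 8. For $X\subseteq V$ and an arc $f$ not in $\delta(X)$, let $X(f)$ be 1 if both ends of $f$ lie in $X$, and 0 otherwise.

*Step 1: the arcs $f_j$ imitate the pairs $\ell_j$.* We show that there is $\kappa\in\{0,1\}$ with the following property. Let $U$ have type $i$, with $d(U,x)=1$ for some standard $x$. Let $X$ represent $U$ and be left by $e$ and $f_i$. Then, for $j\ne i$,

$$X(f_j)=\gamma+\kappa,\qquad\text{where }\gamma=1\text{ if }\ell_j\subseteq U\text{, and }\gamma=0\text{ if }\ell_j\cap U=\emptyset. \tag{14}$$

Choose sets $W_i^\gamma$ representing $U_i^\gamma$ and left by $e$ and $f_i$. Computing $\langle W,W_i^\gamma\rangle=1$ from $J$ gives $W_i^\gamma(f_j)=W_i^\gamma(f_l)$. Call this common value $t_i^\gamma$. Computing $\langle W_i^0,W_j^1\rangle=1$ gives $t_i^0+t_j^1=1$ for all $i\ne j$. As there are three indices, $t_i^\gamma=\gamma+\kappa$ for a single constant $\kappa$.

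Now take $U,x,X$ as above. By persistence, some $T$-join representing $x$ contains $F$. Using it and (4), we obtain

$$\langle X,W_j^{1-\gamma}\rangle=X(f_j)+W_j^{1-\gamma}(f_i)=X(f_j)+1+\gamma+\kappa.$$

In $x$, replace $\{u_0,u'\},\{v_0,v'\},\ell_i,\ell_j$ by

$$\begin{aligned}&\ell_0,\ \{u',u_i\},\ \{v_i,u_j\},\ \{v_j,v'\}&&\text{if }\gamma=0,\\ &\ell_0,\ \{u',u_j\},\ \{v_j,u_i\},\ \{v_i,v'\}&&\text{if }\gamma=1.\end{aligned}$$

The new pairing has defect 1 with both $U$ and $U_j^{1-\gamma}$. So the bracket equals 1 by Lemma 7, which proves (14).

*Step 2: the forced parities are inconsistent.* Take the tests and pairings of Example 1, adding $\ell_4,\dots,\ell_k$ to each pairing. The tests $A,B,C,D$ have types $1,2,3,3$. Choose representing sets $W_A,W_B,W_C,W_D$ that are all left by $e$, and are left by $f_1,f_2,f_3,f_3$ respectively.

Lemma 7, applied with $x^1$, gives

$$\langle W_A,W_B\rangle=\langle W_A,W_D\rangle=\langle W_B,W_D\rangle=\langle W_A,W_B,W_D\rangle=1. \tag{15}$$

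The pairing $x^2$ is standard, so (14) and Table 1 give

$$W_B(f_1)=W_C(f_1)=W_A(f_3)=1+\kappa,\qquad W_A(f_2)=W_C(f_2)=W_B(f_3)=\kappa.$$

Some $T$-join representing $x^2$ contains $F$. Computing from it, we find

$$\begin{aligned}
\langle W_A,W_C\rangle&=W_C(f_1)+W_A(f_3)=0,\\
\langle W_B,W_C\rangle&=W_C(f_2)+W_B(f_3)=0,\\
\langle W_A,W_B,W_C\rangle&=(1+\kappa)^2+\kappa^2+\kappa(1+\kappa)=1.
\end{aligned} \tag{16}$$

Let $X=W_C\,\triangle\,W_D$. By (15) and (16),

$$\langle W_A,X\rangle=\langle W_B,X\rangle=1,\qquad\langle W_A,W_B,X\rangle=0.$$

Since $\langle W_A,W_B\rangle=1$, the set $Y=(W_A\cap W_B)\setminus X$ is $T$-odd.

Finally, $x^3$ contains $\ell_3$ and $f_3$ is $\{3\}$-stable. By (7), some $T$-join $J'$ representing $x^3$ contains $f_3$. By (4), $f_3$ is the only edge of $J'$ in $\delta(W_C)$, and also the only one in $\delta(W_D)$. Thus $J'\cap\delta(X)=\emptyset$.

Again by (4), $J'$ has exactly one edge in $\delta(W_A)$. Since $\langle W_A,X\rangle=1$, this edge lies in $\delta(W_A\cap X)$. It therefore has an end in $X$, and hence both ends in $X$. The same holds for the only edge of $J'$ in $\delta(W_B)$. Neither edge touches $Y$, and no other edge of $J'$ can lie in $\delta(Y)$. So $J'\cap\delta(Y)=\emptyset$, which contradicts (2). □

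## 7 The MP polytope for graphic and binary matroids

We can now assemble the proof of the lower bound.

**Theorem 1** *There is a constant $c>0$ such that, for all sufficiently large $n$, every blossom formulation of $\mathscr P_n$ has graph size $g\ge2^{c\sqrt n}$ or has $s\ge2^{cn}$ side inequalities.*

**Proof.** Choose $m=\Theta(n)$ so that the ground set of Section 4 has at most $n$ elements. The given formulation yields one of its pairing polytope with the same $g$ and $s$.

Fix $\theta$, and consider $(W,J,e)$ with positive $\nu$-weight. If $r\ge1$, Lemma 8 gives $|F|-1\le2+4r\le6r$. If $r=0$, Lemmas 8 and 9 show that either $|F|=1$, or $|F|=3$ and $F$ is not persistent. So (11) implies

$$2\le6\Big(\beta+\sum\nu\cdot r\Big)+2\,\nu\{|F|=3,\ F\text{ not persistent}\}.$$

Taking expectations and using Lemma 6, we get $2\le\frac32+O(\varepsilon)$. Hence $\varepsilon$ is at least a positive absolute constant. It follows that $\log(g+2)$ is at least a constant times $\sqrt m$, or that $\log(s+2)$ is at least a constant times $m$. □

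The bound on $s$ has the right order in the exponent.

**Proposition 1** *The polytope $\mathscr P_n$ has an extended formulation with $O(n^2\,2^{6n})$ inequalities and no auxiliary graph.*

**Proof.** Form an acyclic digraph whose nodes are a sink and the independent sets of $nM(K_4)$. Each independent set has an arc to the sink. It also has an arc, labelled $\{i,j\}$, to each independent set obtained by adding two new elements $i$ and $j$. The label sets of the paths from $\emptyset$ to the sink are exactly the feasible sets of lines. So $\mathscr P_n$ is a linear image of the polytope of unit flows in this digraph. □

We also obtain a converse, within the binary matroids, to the projection result of [8].

**Corollary 1** *Let $M$ be a fixed matroid.*

*(a) If $M$ is a gammoid, then $\mathscr P(nM)$ is an affine image of the perfect matching polytope of a graph of size polynomial in $n$.*

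*(b) If $M$ has an $M(K_4)$ minor, then the conclusion of Theorem 1 holds for $\mathscr P(nM)$, with a smaller constant $c$.*

*In particular, for binary $M$, the polytopes $\mathscr P(nM)$ have blossom formulations of polynomial size if and only if $M$ is a gammoid.*

**Proof.** (a) Take $n$ disjoint copies of a digraph representing $M$. For each parallel copy of an element, add a new node with a single arc into that element. This represents the matroid of the instance by a digraph of size $O(n^2)$. The claim now follows from the reduction in [15]; see [8, Corollary 1].

(b) Write the minor as $M/I\setminus I'$, with $I$ independent. In $\mathscr P(2nM)$, for each $j\le n$, fix to 1 the lines that join an element of $I$ in copy $j$ to the same element in copy $n+j$. Fix all other lines to 0, except those joining two elements of the first $n$ copies that lie outside $I\cup I'$. The resulting face is a copy of $\mathscr P_n$. An odd number of summands is handled by leaving one unused.

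For the last assertion, recall that a binary matroid is a gammoid exactly when it has no $M(K_4)$ minor [11]. □

Three questions are left open. We do not know whether $\sqrt n$ can be replaced by $n$ in Theorem 1, or whether Corollary 1(b) holds for every matroid that is not a gammoid. Also, our proof uses the fact that the cut inequalities in (1) have a constant right-hand side. It does not cover the homogenised inequalities $z(\delta(W))\ge t$, with $t$ variable, that arise in disjunctive formulations.
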